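\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}

\begin{document}
\title{Realising Meta-rotation Posets with Few Lecturers: The Exponent Is 4/3}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Ayegba and Olaosebikan showed that the stable matchings of an instance of the Student--Project Allocation problem with lecturer preferences over Students (\textsc{spa-s}) correspond to the closed subsets of its meta-rotation poset. We ask which posets occur with given numbers of students and lecturers, when preferences are strict and the projects and capacities are unrestricted.

With any number of lecturers, $n$ students realise exactly the rotation posets of Stable Marriage instances with at most $n$ agents per side and possibly incomplete lists. Limiting the number of lecturers has a polynomial price. We give an explicit poset that is realised with $n$ students, but needs $\Omega(n^{4/3}/k^{1/3})$ students if there are only $k$ lecturers. Conversely, every poset realised with $n$ students is also realised with two lecturers and $O(n^{4/3}\log n)$ students, improving on the $O(n^2)$ given by earlier constructions. For every fixed $k\ge2$, the worst-case number of students is thus determined up to a factor $O(\log n)$.
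\end{abstract}

\section{Introduction}
A two-sided matching market can have exponentially many stable matchings, and much of the work on the Stable Marriage problem (\textsc{sm}) \cite{GS} concerns how they fit together. In the Student--Project Allocation problem with lecturer preferences over Students (\textsc{spa-s}), students rank projects, every project belongs to a lecturer, and both projects and lecturers have capacities. A lecturer uses a single ranking of the students for all her projects. An instance with few lecturers therefore has few rankings on one side, however many projects it contains.

Abraham et al.~\cite{AIM} proved that stable matchings always exist in \textsc{spa-s}, and Ayegba et al.~\cite{AOM} proved that they form a distributive lattice. Ayegba and Olaosebikan~\cite{AO} then extended the rotations of Irving and Leather~\cite{IL} to \emph{meta-rotations}, and represented this lattice by the \emph{meta-rotation poset}. We say that an instance \emph{realises} a poset $P$ if its meta-rotation poset is isomorphic to $P$. Since few lecturers usually serve many students, one may ask how much the theory of \cite{AO} can be sharpened in that case: which posets become impossible when there are few lecturers?

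Realisation has a long history in \textsc{sm}. Every finite poset is realised by some instance \cite{Blair}, and an instance of polynomial size suffices \cite{IL,GILS}. En and Faenza~\cite{EF} realised non-distributive lattices using more general choice functions. Bhatnagar et al.~\cite{BGR} studied instances in which the agents share a few preference lists. The work closest to ours is that of Cheng and Rosenbaum~\cite{CR}, who showed that every finite poset is realised when one side uses only two lists. Their construction has size linear in the size of the Hasse diagram. In our terms, two lecturers already realise every poset, so the effect of having few lecturers can only be seen in the number of students. The Hasse diagram of an \textsc{sm} instance with $n$ men can have size $\Theta(n^2)$, so their result gives $O(n^2)$ students. We know of no earlier subquadratic upper bound or superlinear lower bound.

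\medskip
\textbf{Our Contributions.}
For $k\ge2$, let $F_k(n)$ be the least $N$ such that every poset realised with at most $n$ students is also realised with at most $N$ students and at most $k$ lecturers. Neither instance is restricted in its number of projects or in its capacities. Our main result (Theorem~\ref{thm:main}) is that, for all $n\ge6$ and $k\ge2$,
\[
\left(\frac{\lfloor n/6\rfloor^4}{4k}\right)^{1/3}\;\le\;F_k(n)\;\le\;F_2(n)\;=\;O(n^{4/3}\log n).
\]
The exponent is therefore $4/3$ for every fixed $k\ge2$, and keeping the number of students linear in $n$ requires $\Omega(n)$ lecturers in the worst case. Both bounds rest on an exact description of the posets realised with $n$ students and $k$ lecturers (Theorem~\ref{thm:char}). It shows that $n$ projects of capacity one always suffice. Hence the posets of \textsc{spa-s} are those of \textsc{sm} instances of the same size, and our bounds also hold for \textsc{sm} with $k$ lists on one side.

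\section{Preliminaries}
An instance $I$ of \textsc{spa-s} consists of students, projects and lecturers. Each project is offered by one lecturer, and each project and lecturer has a positive integer capacity. Each student strictly ranks some of the projects. Each lecturer strictly ranks the students who list at least one of her projects. A \emph{matching} $M$ gives each student $s$ at most one project $M(s)$ from her list, so that the sets $M(p)$ and $M(l)$ of students assigned to a project $p$ and to a lecturer $l$ respect the capacities. A project or lecturer is \emph{full} if its capacity is attained, and \emph{undersubscribed} otherwise.

\begin{definition}[Stability]\label{def:stable}
Let $p$ be a project on the list of $s$, offered by $l$, and suppose that $s$ is unassigned or prefers $p$ to $M(s)$. Then $(s,p)$ \emph{blocks} $M$ if
\begin{enumerate}[label=(\alph*)]
\item $p$ and $l$ are undersubscribed; or
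\item $p$ is undersubscribed, $l$ is full, and $s$ belongs to $M(l)$ or is preferred by $l$ to its worst member; or
\item $p$ is full and $l$ prefers $s$ to the worst member of $M(p)$.
\end{enumerate}
A matching that no pair blocks is \emph{stable}.
\end{definition}

The student-optimal stable matching $M_S$ and the lecturer-optimal stable matching $M_L$ give each assigned student her best and her worst project, respectively, over all stable matchings \cite{AIM}. We restate the definition of a meta-rotation from \cite{AO} with one extra piece of notation.

\begin{definition}[Meta-rotation]\label{def:rot}
Let $M$ be stable and let $p$ be offered by $l$. The \emph{marginal student} $\mu_M(p)$ is the worst member of $M(p)$ if $p$ is full, and the worst member of $M(l)$ if $p$ is undersubscribed and $l$ is full. Otherwise it is undefined.

If $M(s)\ne M_L(s)$, the \emph{next project} of $s$ is the first project $p$ after $M(s)$ on her list such that $\mu_M(p)$ is defined and the lecturer of $p$ prefers $s$ to $\mu_M(p)$. We put $\mathit{next}_M(s)=\mu_M(p)$. A \emph{meta-rotation exposed in $M$} is a cyclic list $\rho$ of distinct pairs $(s_t,M(s_t))$ with $s_{t+1}=\mathit{next}_M(s_t)$ for all $t$. \emph{Eliminating} $\rho$ moves each of its students to her next project, and the result is denoted by $M/\rho$.
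\end{definition}

Every student of $\rho$ is a marginal student, and so is the worst member of her own project in $M$. A subset of a poset is \emph{closed} if it contains everything below any of its members. We use the results of \cite{AO} in the following form.

\begin{theorem}[\cite{AO}]\label{thm:AO}
The meta-rotations exposed in stable matchings of $I$ form a poset $\Pi(I)$. There is a bijection $C\mapsto M_C$ from its closed subsets to the stable matchings of $I$, with $M_\emptyset=M_S$. A meta-rotation $\rho$ is exposed in $M_C$ if and only if it is minimal in $\Pi(I)\setminus C$, and in that case $M_C/\rho=M_{C\cup\{\rho\}}$.
\end{theorem}

We write $\sigma\lessdot\tau$, and say that $\tau$ \emph{covers} $\sigma$, if $\sigma<\tau$ and no element lies strictly between them. The elements that cover a given element are pairwise incomparable, and so are the elements that it covers. We write $[n]=\{1,\dots,n\}$ and take logarithms to base two.

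\section{Structural results involving meta-rotations}
In this section we describe the realisable posets without reference to projects, capacities or students' lists. We first define schedules. Lemmas~\ref{lem:necessary} and~\ref{lem:sufficient} then convert an instance into a schedule and back.

\subsection{Schedules}
Fix a set $S$ of students and linear orders $\prec_1,\dots,\prec_k$ on $S$, where $x\prec_l y$ means that lecturer $l$ prefers $y$ to $x$. A \emph{state} assigns a lecturer to each student. In a given state, a \emph{jump of lecturer $l$} is an ordered pair $x\to y$ such that $x$ has lecturer $l$ and $x\prec_l y$. It \emph{reaches} the students $s$ with $x\prec_l s\preceq_l y$. An \emph{exchange} is a directed cycle of jumps through distinct students. \emph{Performing} it gives $y$ the former lecturer of $x$, simultaneously for all its jumps $x\to y$.

\begin{definition}[Schedule]
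A \emph{schedule} for a finite poset $P$ consists of students and orders as above, an initial state, a linear extension of $P$, and exchanges $Z(\sigma)$, $\sigma\in P$, that can be performed in the order of this linear extension. It must satisfy the following conditions.
\begin{enumerate}[label=(S\arabic*),leftmargin=*]
\item For every student $s$, the set $K_s=\{\sigma: s\in Z(\sigma)\}$ is a chain of $P$.
\item If $\sigma\lessdot\tau$, then some jump of $Z(\sigma)$ reaches a student of $Z(\tau)$.
\end{enumerate}
\end{definition}

Every student of an exchange is reached by the jump into her, so (S2) holds whenever $Z(\sigma)$ and $Z(\tau)$ share a student. Condition (S2) is modelled on the two precedence rules for rotations in \textsc{sm} \cite{GI}. Chains of rotations attached to single agents are also the main tool of \cite{KOW,PP}.

Give each student a \emph{seat} belonging to her initial lecturer, and let a jump $x\to y$ pass the seat of $x$ to $y$. For a seat $a$, let $K_a$ be the set of elements whose exchanges move $a$. For each cover $\sigma\lessdot\tau$, use (S2) to fix a \emph{witness} $(s,a)$: a student $s\in Z(\tau)$ and a seat $a$ whose jump in $Z(\sigma)$ reaches $s$.

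\begin{lemma}\label{lem:basic}
In any schedule:
\begin{enumerate}[label=(\roman*)]
\item a student receives a given seat at most once, gives it up at most once, and is reached by at most one of its jumps;
\item $K_a$ is a chain for every seat $a$;
\item distinct covers have distinct witnesses.
\end{enumerate}
\end{lemma}

\begin{proof}
The successive holders of a seat increase strictly in the order of its lecturer, which gives (i). Two successive jumps of a seat share a student. By (S1), the earlier of the two elements is below the later one, which gives (ii). A witness $(s,a)$ for $\sigma\lessdot\tau$ determines $\sigma$ by (i). It then determines $\tau$, since the chain $K_s$ contains at most one element covering $\sigma$. \qed
\end{proof}

\subsection{From instances to schedules}
Given an instance $I$, let $S$ be the set of students assigned in $M_S$. Eliminations do not change this set. Restrict each lecturer's ranking to $S$ and extend it arbitrarily to a linear order on $S$. Each stable matching $M$ then defines a state.

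Let $\rho$ be exposed in $M$. The lecturer offering the next project of $s_t$ is the lecturer of $s_{t+1}$ in $M$, and she prefers $s_t$ to $s_{t+1}$. So the pairs $s_{t+1}\to s_t$ are jumps. They form an exchange $Z(\rho)$, which turns the state of $M$ into that of $M/\rho$. These jumps and their lecturers can be read from $\rho$ alone.

\begin{lemma}\label{lem:marginal}
Let $M'=M/\sigma$ and let $p$ be a project offered by $l$. Then $\mu_M(p)$ is defined if and only if $\mu_{M'}(p)$ is. If they differ, then $Z(\sigma)$ has a jump of lecturer $l$ that starts at $\mu_M(p)$ and reaches $\mu_{M'}(p)$.
\end{lemma}

\begin{proof}
Since $Z(\sigma)$ is an exchange, $|M'(l)|=|M(l)|$, and no member of $M'(l)$ is worse than the worst member of $M(l)$. Every student $y$ who enters $p$ has $\mathit{next}_M(y)=\mu_M(p)$, so at most one student enters $p$. Only the worst member of $M(p)$ can leave $p$.

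\smallskip\noindent\emph{Case (i): $p$ and $l$ are undersubscribed in $M$.} Nobody enters $p$, and both marginal students are undefined.

\smallskip\noindent\emph{Case (ii): $p$ is full in $M$, and nobody enters or leaves it.} The marginal student is unchanged.

\smallskip\noindent\emph{Case (iii): $p$ is full in $M$, and some $y$ enters it.} Then $x=\mu_M(p)$ leaves $p$, and $x\to y$ is a jump. The project stays full, and $x\prec_l\mu_{M'}(p)\preceq_l y$.

\smallskip\noindent\emph{Case (iv): none of the above.} There are two possibilities. In the first, $p$ is undersubscribed and $l$ is full in $M$. In the second, $p$ is full in $M$, nobody enters it, and its worst member leaves. That student is then marginal for a project to which she is not assigned, so $l$ is full and she is the worst member of $M(l)$. Thus in both possibilities $l$ is full and $x=\mu_M(p)$ is the worst member of $M(l)$. Consequently $\mu_{M'}(p)$ is defined, and $x\preceq_l\mu_{M'}(p)$.

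If $x\notin Z(\sigma)$, the first possibility holds and nobody enters $p$, so $\mu_{M'}(p)=x$. Otherwise, let $x\to y$ be the jump from $x$, so that $y\in M'(l)$. If $p$ is full in $M'$, then somebody has entered $p$, and this must be $y$. Whether or not $p$ is full in $M'$, we obtain $\mu_{M'}(p)\preceq_l y$. \qed
\end{proof}

\begin{lemma}\label{lem:necessary}
Starting from the state of $M_S$, the exchanges $Z(\rho)$, taken along any linear extension, form a schedule for $\Pi(I)$.
\end{lemma}

\begin{proof}
By Theorem~\ref{thm:AO}, the exchanges can be performed in this order. Let $\sigma$ and $\tau$ be incomparable, and let $C$ consist of the elements strictly below at least one of them. Both are exposed in $M_C$. They are distinct cycles of the map $\mathit{next}_{M_C}$, and so share no student. This proves (S1).

Now let $\sigma\lessdot\tau$. The set $C=\{\rho:\rho<\tau\}\setminus\{\sigma\}$ is closed. Put $M=M_C$ and $M'=M/\sigma$. Then $\tau$ is exposed in $M'$ but not in $M$. Suppose that no jump of $Z(\sigma)$ reaches a student of $\tau$, and let $s$ be any student of $\tau$. Then $s\notin Z(\sigma)$, so $M(s)=M'(s)\ne M_L(s)$. Since $s$ is not reached, Lemma~\ref{lem:marginal} shows that, for each project $p$ on her list, she is preferred to $\mu_M(p)$ if and only if she is preferred to $\mu_{M'}(p)$. Hence she has the same next project $p$ in $M$ and $M'$. The student $\mu_{M'}(p)$ belongs to $\tau$ and is not reached either, so $\mu_M(p)=\mu_{M'}(p)$ by the same lemma. Thus $\mathit{next}_M$ and $\mathit{next}_{M'}$ agree on $\tau$, and $\tau$ is exposed in $M$. This contradiction proves (S2). \qed
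\end{proof}

\subsection{From schedules to instances}
A \emph{unit instance} has as many projects as students, every project has capacity one, and the capacity of each lecturer is the number of her projects. Condition (b) of Definition~\ref{def:stable} then never applies. A unit instance with $k$ lecturers is therefore an \textsc{sm} instance, possibly with incomplete lists, in which each woman's list is derived from one of $k$ common orders.

\begin{lemma}\label{lem:sufficient}
If $P$ has a schedule with $n$ students and $k$ orders, then $P$ is realised by a unit instance with $n$ students and at most $k$ lecturers.
\end{lemma}

\begin{proof}
The projects are the seats. Each lecturer offers her own seats and ranks their applicants by her order; lecturers with no seat are dropped. Each student lists the seats that she holds during the schedule, earlier seats first.

We add one entry for each cover $\sigma\lessdot\tau$ whose two exchanges share no student. Let $(s,a)$ be its witness. Then $s$ lies strictly between two successive holders of $a$, so she never holds $a$. Insert $a$ in her list between the seat that she gives up in $Z(\tau)$ and the seat that she receives there. By Lemma~\ref{lem:basic}(iii), no list contains a seat twice.

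\smallskip\noindent\emph{The matchings $N_C$.}
Each student--seat pair that occurs in the schedule is initial or is created by one element of $P$, and it is destroyed by at most one element. For a closed set $C\subseteq P$, let $N_C$ consist of the pairs that are initial or created in $C$, and are not destroyed in $C$. The set $C$ meets each chain $K_s$ and $K_a$ in an initial segment. So every student and every seat lies in exactly one pair of $N_C$.

Suppose that $s$ prefers $a$ to $N_C(s)$. Either she gave up $a$ at an element of $C$, or $a$ was inserted for a cover $\sigma\lessdot\tau$ with $\tau\in C$, and hence $\sigma\in C$. In both cases an element of $C$ has passed $a$ to a student better than $s$. Thus $N_C$ is stable. The matchings $N_\emptyset$ and $N_P$ give all students their first and last choices, so they are $M_S$ and $M_L$.

\smallskip\noindent\emph{Next projects in $N_C$.}
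If $N_C(s)\ne M_L(s)$, let $\tau(s)$ be the element that destroys the pair $(s,N_C(s))$. It is the least element outside $C$ both in $K_s$ and in $K_{N_C(s)}$. Let $a$ be the seat that $s$ receives at $\tau(s)$. Its holder in $N_C$ is worse than $s$. A seat inserted in the list of $s$ for a cover $\sigma\lessdot\tau(s)$ has a holder worse than $s$ exactly when $\sigma\notin C$. Writing $t=\mathit{next}_{N_C}(s)$, we have two cases.
\begin{enumerate}[label=(\Alph*),leftmargin=*]
\item Some seat was inserted in the list of $s$ for a cover $\sigma\lessdot\tau(s)$ with $\sigma\notin C$. The first such seat is her next project, and for the corresponding $\sigma$ we have $\tau(t)\le\sigma<\tau(s)$.
\item Otherwise her next project is $a$, and $\tau(t)\le\tau(s)$. If equality holds, then $t\to s$ is a jump of $Z(\tau(s))$.
\end{enumerate}

\noindent\emph{Exposed meta-rotations.}
Let $\tau$ be minimal in $P\setminus C$. Every $s\in Z(\tau)$ has $\tau(s)=\tau$ and falls under (B) with equality. So the pairs destroyed by $\tau$ form a meta-rotation $\rho_\tau$ exposed in $N_C$, and $N_C/\rho_\tau=N_{C\cup\{\tau\}}$.

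Conversely, let $\rho$ be exposed in $N_C$. By (A) and (B), $\tau(s)$ has a constant value $\tau$ around $\rho$, and every student of $\rho$ falls under (B) with equality. Hence $\rho$ follows the whole cycle $Z(\tau)$. If $\tau$ is not minimal in $P\setminus C$, it covers some $\sigma\notin C$. A student $s$ common to $Z(\sigma)$ and $Z(\tau)$ would have $\tau(s)\le\sigma$. If there is no common student, the student of the witness would fall under (A). Neither is possible, so $\tau$ is minimal and $\rho=\rho_\tau$.

The meta-rotations $\rho_\tau$ are distinct, since no pair is destroyed twice. We have shown that the maximal sequences of eliminations from $M_S$ are the linear extensions of $P$. By Theorem~\ref{thm:AO}, they are also the linear extensions of the meta-rotation poset. The two posets are therefore isomorphic. \qed
\end{proof}

\noindent\textbf{Example:} Let $s_1\prec_1s_2\prec_1s_3\prec_1s_4$, and let $\prec_2$ be the reverse order. Student $s_i$ starts with seat $a_i$, where $a_1,a_2$ belong to lecturer~1 and $a_3,a_4$ to lecturer~2. Let $Z(\sigma)$ swap the seats of $s_1$ and $s_3$, and let $Z(\tau)$ swap those of $s_2$ and $s_4$. This is a schedule for the antichain $\{\sigma,\tau\}$, and the resulting list of $s_2$ is $a_2\,a_4$. Since $s_1\to s_3$ reaches $s_2$, it is also a schedule for the chain $\sigma<\tau$. With witness $(s_2,a_1)$, her list becomes $a_2\,a_1\,a_4$.

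\medskip
Lemmas~\ref{lem:necessary} and~\ref{lem:sufficient} give the following characterisation.

\begin{theorem}\label{thm:char}
For a finite poset $P$ and positive integers $n$ and $k$, the following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item $P$ is realised by an instance with at most $n$ students and at most $k$ lecturers;
\item $P$ has a schedule with at most $n$ students and at most $k$ orders;
\item $P$ is realised by a unit instance with at most $n$ students and at most $k$ lecturers.
\end{enumerate}
\end{theorem}

\begin{corollary}
The posets realised with at most $n$ students are exactly the rotation posets of \textsc{sm} instances with at most $n$ agents per side and possibly incomplete lists.
\end{corollary}

In particular, the upper bounds on the number of stable matchings in \textsc{sm} \cite{KOW,PP,KWY} hold for $n$ students in \textsc{spa-s}, whatever the projects and capacities. With one order there is no exchange, so a single lecturer realises only the empty poset.

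\begin{remark}
The lists in Lemma~\ref{lem:sufficient} can be made complete by adding one student $s^*$ and one seat $a^*$. Every lecturer ranks $s^*$ last. Put $a^*$ first on the list of $s^*$ and at the end of every other list, and then append all missing seats. Each seat has its worst stable holder in the student-optimal matching \cite{GI}, so $s^*$ holds $a^*$ in every stable matching. A student placed below $a^*$ would form a blocking pair with it. The stable matchings are thus the old ones together with $(s^*,a^*)$, and our asymptotic bounds also apply to complete lists.
\end{remark}

\section{A poset that needs many students}
In this section we prove the lower bound. Lemma~\ref{lem:antichain} gives a restriction on the meta-rotation poset when there are few lecturers. We then construct a poset that violates it unless there are many students.

\begin{lemma}\label{lem:antichain}
Let $I$ have $N$ students and $k$ lecturers, and let $A$ be an antichain of $\Pi(I)$. At most $2\sqrt{k}\,N^{3/2}$ meta-rotations are covered by a member of $A$.
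\end{lemma}

\begin{proof}
Take the schedule of Lemma~\ref{lem:necessary}. For each $\sigma$ covered by a member of $A$, choose such a member $\tau$. By (S2), choose a jump $x\to y$ of $Z(\sigma)$, of lecturer $l$ say, that reaches a student $s\in Z(\tau)$. Let $\delta(\sigma)\ge1$ be the number of students $t$ with $x\prec_l t\preceq_l s$. Put $D=\sqrt{N/k}$.

The triple $(l,x,\delta(\sigma))$ determines $\sigma$. Indeed, it determines $s$. The chain $K_s$ meets $A$ only in $\tau$, and the chain $K_x$ contains only one element covered by $\tau$. Hence at most $kND$ of our elements have $\delta(\sigma)\le D$.

The jump chosen for $\sigma$ reaches at least $\delta(\sigma)$ students. There are at most $N$ seats, and by Lemma~\ref{lem:basic}(i) the jumps of one seat reach each student at most once. So $\sum_\sigma\delta(\sigma)\le N^2$, and at most $N^2/D$ elements have $\delta(\sigma)>D$. The total is at most $kND+N^2/D=2\sqrt{k}\,N^{3/2}$. \qed
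\end{proof}

\begin{definition}[Capped grid]
The poset $P_g$ consists of the grid $[g]\times[g]$, ordered coordinatewise, and maximal elements $z_2,\dots,z_{2g}$, where $(i,j)<z_d$ if and only if $i+j\le d$.
\end{definition}

The covers of $P_g$ are those of the grid, together with $(i,j)\lessdot z_{i+j}$ for all $i,j\in[g]$.

\begin{theorem}\label{thm:lower}
The poset $P_g$ is realised with $6g-2$ students. Every instance with at most $k$ lecturers that realises $P_g$ has at least $(g^4/(4k))^{1/3}$ students.
\end{theorem}

\begin{proof}
We give a schedule with students $s_1,\dots,s_{2g}$ and $t_d,t'_d$ for $2\le d\le2g$, in which every seat has its own lecturer. For $i,j\in[g]$, seat $a_i$ starts at $s_{g+1-i}$ and seat $b_j$ starts at $s_{g+j}$. Among $s_1,\dots,s_{2g}$, the lecturer of $a_i$ prefers larger indices and the lecturer of $b_j$ prefers smaller indices.

Take the grid elements in lexicographic order. The exchange $Z(i,j)$ swaps the seats of $s_h$ and $s_{h+1}$, where $h=g-i+j$. Row $i$ carries $a_i$ past $b_1,\dots,b_g$ in turn, so these two seats are $a_i$ and $b_j$, and both moves are jumps. Afterwards, $Z(z_d)$ swaps the seats of $t_d$ and $t'_d$, whose lecturers prefer their new holders. For every $j\in[g]$, the lecturer of $a_i$ ranks $t_{i+j}$ between $s_{g-i+j}$ and $s_{g-i+j+1}$. The orders are otherwise arbitrary.

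The student $s_h$ takes part only when $j-i\in\{h-g-1,h-g\}$. For incomparable grid elements the values of $j-i$ differ by at least two, so (S1) holds. The two exchanges of a cover within the grid share a student, and the jump of $a_i$ in $Z(i,j)$ reaches $t_{i+j}$. So (S2) holds, and Lemma~\ref{lem:sufficient} gives the first statement.

Each of the $g^2$ grid elements is covered by a member of the antichain $\{z_2,\dots,z_{2g}\}$. By Lemma~\ref{lem:antichain}, a realisation with $N$ students and at most $k$ lecturers satisfies $g^2\le2\sqrt{k}\,N^{3/2}$. This is the second statement. \qed
\end{proof}

\section{Realising a poset with two lecturers}
In this section we fix a schedule for a poset $P$ with $n\ge2$ students, and construct a schedule for $P$ with two orders and $O(n^{4/3}\log n)$ students. To keep the two schedules apart, we call the students of the given schedule \emph{men} and its seats \emph{women}. Together they are the \emph{agents}, and each agent $v$ has a chain $K_v\subseteq P$. The word ``student'' now refers to the new schedule.

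\subsection{Idea of the construction}
The given schedule involves $O(n^2)$ contacts between men and women. Using new students for each contact would give a quadratic bound, so students must be reused, and by (S1) they can be reused only along chains. Each agent receives a \emph{network} of students that handles about $R$ contacts and must then be reset. A reset uses up a constant number of students from the \emph{store} of a neighbouring agent. A store serves $R$ resets and is then reset in turn, using $O(\log n)$ students who never move again. Up to logarithmic factors this takes $nR+n^2/R^2$ students, which is of order $n^{4/3}$ when $R=n^{1/3}$.

\subsection{Switches and networks}
Every student is placed at a point of the plane, and several students may share a point. Lecturer $l\in\{1,2\}$ prefers students with a larger $l$th coordinate, and breaks ties in an arbitrary fixed way. Every jump of lecturer $l$ that we use strictly increases the $l$th coordinate. Its \emph{trace} is the open interval on axis $l$ between the coordinates of its two students. We regard the two axes as disjoint, and define the trace of an exchange as the union of the traces of its jumps. If this trace contains, on axis $l$, the $l$th coordinate of a student, then some jump of the exchange reaches her.

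\begin{lemma}\label{lem:merge}
Let $Y$ and $Y'$ be exchanges in the same state, on disjoint sets of students. In each case below they can be merged into one exchange on all their students, whose trace is the union of their traces.
\begin{enumerate}[label=(\roman*)]
\item The traces of $Y$ and $Y'$ meet. The merged exchange has the same effect on the state as performing both.
\item Students $s\in Y$ and $s'\in Y'$ share a point. The effect is that of performing both, except that the new lecturers of $s$ and $s'$ are interchanged.
\end{enumerate}
\end{lemma}

\begin{proof}
Replacing $x\to y$ in $Y$ and $x'\to y'$ in $Y'$ by $x\to y'$ and $x'\to y$ joins the two cycles into one. In (i), choose two jumps whose traces meet. They have the same lecturer, and on her axis both $x$ and $x'$ lie strictly before both $y$ and $y'$. The new pairs are therefore jumps, and their traces have the same union as before. In (ii), choose the jumps with $y=s$ and $y'=s'$. Neither trace changes. \qed
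\end{proof}

All rectangles below are closed and axis-parallel, and have positive area. The \emph{sides} of a rectangle are its projections on the two axes.

\begin{definition}[Switch]
A \emph{switch on a rectangle $Q$} is a pair of students $(u,\bar u)$, placed at the top-left and bottom-right corners of $Q$, respectively. It is \emph{ready} if $u$ has lecturer~1 and $\bar u$ has lecturer~2, and \emph{spent} if their lecturers are the other way round. A set of switches has \emph{depth at most $h$} if each point of each axis lies in the sides of at most $h$ of them.
\end{definition}

\emph{Firing} a ready switch is the exchange $u\to\bar u\to u$. It leaves the switch spent, and its trace consists of the interiors of the sides of $Q$. The next lemma resets many switches by spending a few larger ones.

\begin{lemma}\label{lem:reset}
Let $F$ be a set of spent switches of depth at most $h$, whose rectangles lie in the interior of $Q$. Given $h+1$ ready switches on $Q$, there is an exchange on the students of all these switches that makes $F$ ready and leaves the $h+1$ switches spent. Its trace consists of the interiors of the sides of $Q$.
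\end{lemma}

\begin{proof}
Set aside one of the switches on $Q$. By colouring intervals greedily from left to right, partition $F$ into $h$ classes, possibly empty, so that the sides on axis~1 are pairwise disjoint within each class. Give each class its own switch $(u,\bar u)$ among the $h$ remaining switches on $Q$. If the class is $(u_1,\bar u_1),\dots,(u_t,\bar u_t)$ from left to right, use the following jumps of lecturer~1:
\[
u\to u_1,\quad \bar u_1\to u_2,\quad\dots,\quad \bar u_{t-1}\to u_t,\quad \bar u_t\to\bar u .
\]
Next, partition $F$ afresh according to the sides on axis~2, and distribute the same $h$ switches among the new classes. With a class listed from bottom to top, use the following jumps of lecturer~2:
\[
\bar u\to\bar u_1,\quad u_1\to\bar u_2,\quad\dots,\quad u_{t-1}\to\bar u_t,\quad u_t\to u .
\]
For an empty class these lists are read as $u\to\bar u$ and $\bar u\to u$, respectively.

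Every student involved starts one jump and ends one jump. So the jumps form disjoint exchanges, which together make $F$ ready and spend the $h$ switches. Their traces are non-empty and lie in the interiors of the sides of $Q$. Fire the switch that was set aside, and merge them all with it by Lemma~\ref{lem:merge}(i). \qed
\end{proof}

Switches will be arranged along the edges of the following graph.

\begin{lemma}\label{lem:benes}
For every $T\ge4$ there is a bipartite graph $G$ with maximum degree four, $O(T\log T)$ edges, and $T$ distinguished vertices in one part, with the following property. For any pairwise disjoint non-empty sets $X_1,\dots,X_t$ of distinguished vertices, there are $t$ edge-disjoint closed trails of positive length such that the $i$th trail visits every vertex of $X_i$.
\end{lemma}

\begin{proof}
Let $d=\lceil\log T\rceil$. The Bene\v{s} network has levels $0,\dots,2d$, each with $2^d$ vertices, and every vertex has two edges to each adjacent level. For every permutation $\pi$ of $[2^d]$, it has edge-disjoint paths from vertex $i$ of level $0$ to vertex $\pi(i)$ of level $2d$, for all $i$ (see \cite{Benes} and \cite[Section~3.2]{Leighton}). Identify vertex $i$ of level $0$ with vertex $i$ of level $2d$ for each $i$, and distinguish $T$ of these vertices. The resulting graph has degree four, and the parity of the levels gives a bipartition. Choose $\pi$ so that each $X_i$ is one of its cycles, and concatenate the paths along that cycle. \qed
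\end{proof}

\subsection{Contacts, epochs and ports}
We now extract what we need from the given schedule. A \emph{contact} between a woman $w$ and a man $m$ has two \emph{ends} $(w,\sigma)$ and $(m,\tau)$, where $\sigma\in K_w$ and $\tau\in K_m$. There are two kinds of contact.
\begin{itemize}
\item Whenever $m$ receives or gives up $w$ in $Z(\sigma)$, there is a \emph{link} with ends $(w,\sigma)$ and $(m,\sigma)$.
\item For each cover $\sigma\lessdot\tau$, with witness $(m,w)$, there is an \emph{arc} with ends $(w,\sigma)$ and $(m,\tau)$.
\end{itemize}
By Lemma~\ref{lem:basic}, a man and a woman have at most three contacts with each other, and $|K_v|\le n$ for every agent $v$.

The links at $\sigma$ form a cycle through all agents $v$ with $\sigma\in K_v$. The \emph{supplier} at $\sigma$ of a man on this cycle is the woman he gives up. The supplier of a woman is the man who receives her. Each agent on the cycle supplies exactly one agent at $\sigma$. By Lemma~\ref{lem:basic}(i), no agent supplies the same agent at two different elements. Put
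\[
R=\lceil n^{1/3}\rceil,\qquad r=\lceil R/\log n\rceil,\qquad c=\lceil6\log n\rceil .
\]

For an agent $v$, the \emph{weight} of $\sigma\in K_v$ is the number of contacts with end $(v,\sigma)$. These weights are positive and sum to at most $3n$. Cut $K_v$ greedily into non-empty consecutive \emph{epochs}, starting a new epoch whenever the next element would bring the weight of the current one above $R$. An epoch is \emph{light} if its weight is at most $R$; any other epoch is a single element. Two consecutive epochs have total weight greater than $R$, so $v$ has at most $6n/R$ epochs after its first.

At the first element of each epoch after its first, $v$ makes a \emph{request} to its supplier at that element. There are at most $12n^2/R$ requests in all. The requests received by one agent come from distinct agents of the other side, and occur at distinct elements of its chain. Cut them, in order, into \emph{batches} of $R$ requests, where the last batch may be smaller. Over all agents, at most $12n^2/R^2$ batches are not the first batch of their agent.

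\begin{lemma}\label{lem:ports}
One can give each agent $v$ a \emph{group} $\gamma(v)\in[r]$ and each contact a \emph{label} in $[6c]$ so that the following holds. If a contact between $v$ and $v'$ has label $i$ and end $(v,\sigma)$, call $(\gamma(v'),i)$ a \emph{port of $v$ at $\sigma$}. Then:
\begin{enumerate}[label=(\roman*)]
\item every batch contains at most $c$ requests from each group;
\item within an epoch of $v$, the sets of ports of $v$ at different elements are disjoint.
\end{enumerate}
\end{lemma}

\begin{proof}
For each batch, consider the set of agents making its requests. For each light epoch, consider the set of agents at the other ends of its contacts. These are at most $4n^2$ sets, each of size at most $R$. Choose the groups independently and uniformly at random. The probability that a given set has at least $c$ members in a given group is at most
\[
\binom{R}{c}r^{-c}\le\Big(\frac{eR}{cr}\Big)^{c}\le\Big(\frac e6\Big)^{c}\le n^{-6}.
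\]
Since $r\le n$, we have $4n^2r\cdot n^{-6}<1$. So for some choice of groups every set has at most $c$ members in every group. This gives (i).

Say that two contacts \emph{conflict} if they have ends in the same light epoch of some agent and their other agents lie in the same group. At each of its two ends, a contact conflicts with fewer than $3c$ others. We can therefore assign labels from $[6c]$ greedily so that conflicting contacts have different labels. This gives (ii) for light epochs. The other epochs have only one element. \qed
\end{proof}

\subsection{The new schedule}
Let $G$ be the graph of Lemma~\ref{lem:benes} for $T=6cr$, and identify its distinguished vertices with the possible ports $[r]\times[6c]$. Note that $T=O(R)$.

\subsubsection{Layout.}
Inside the interior of a square $Q_0$, choose $2r$ squares with pairwise disjoint sides, called \emph{blocks}. There is one block for the women of each group and one for the men of each group. Let $B(v)$ be the block of agent $v$.

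In each block, represent the vertices of $G$ by pairwise disjoint closed intervals of positive length in the interiors of its sides. In a women's block, the part of $G$ that contains the ports goes on axis~1 and the other part on axis~2. In a men's block, the axes are interchanged. Each edge of $G$ is represented by the rectangle whose sides are the intervals of its endpoints.

For $b,j\in[r]$ and $i\in[6c]$, define a \emph{meeting point} $q(b,j,i)$ as follows. Its first coordinate is the midpoint of the interval of port $(j,i)$ in the women's block of group $b$. Its second coordinate is the midpoint of the interval of port $(b,i)$ in the men's block of group $j$.

\subsubsection{Students.}
Each agent $v$ owns the following students. All switches are initially ready.
\begin{itemize}
\item Two \emph{networks}. Each has one switch on the rectangle of every edge of $G$ in $B(v)$, and so has depth at most four.
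\item Two \emph{stores}. Each has $5c$ switches on each of the $r$ blocks of the other side, and so has depth at most $5c$.
\item For each batch of $v$ after its first, $5c+1$ \emph{spare} switches on $Q_0$.
\item One \emph{marker} for each possible port. For a woman of group $b$, the marker of port $(j,i)$ is at $q(b,j,i)$ and has lecturer~1. For a man of group $j$, the marker of port $(b,i)$ is at $q(b,j,i)$ and has lecturer~2.
\end{itemize}
A contact determines a port at each of its ends. By construction, the two corresponding markers are at the same point, which we call the meeting point of the contact. Being a particular marker of a particular agent is a \emph{role}, and two students at the same point will sometimes trade roles. The total number of students is
\begin{equation}\label{eq:count}
O(nT\log T)+O(cn^2/R^2)=O(n^{4/3}\log n).
\end{equation}

\subsubsection{Exchanges.}
The epochs of an agent use its two networks alternately, and its batches use its two stores alternately. For each epoch of $v$, fix edge-disjoint closed trails in $G$, one for each element $\sigma$ of the epoch, such that the trail of $\sigma$ visits all ports of $v$ at $\sigma$. These exist by Lemmas~\ref{lem:benes} and~\ref{lem:ports}(ii).

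Take the elements $\sigma$ along a linear extension of $P$. In Steps~1 and~2 we build an exchange $Y_v$ for each agent $v$ with $\sigma\in K_v$. In Step~3 we merge these into one exchange $Z'(\sigma)$, which is then performed.

\smallskip\noindent\textbf{Step 1.}
In the current network of $v$, take the exchanges that fire the switches on the trail of $\sigma$. Each port of $v$ at $\sigma$ is incident with at least two edges of the trail. Choose one of them, and let $x\to y$ be the jump of its switch along the interval of the port. Replace this jump by $x\to s$ and $s\to y$, where $s$ is the marker of $v$ for that port. The marker has the lecturer of the jump, and her coordinate on its axis is the midpoint of the interval. So both new pairs are jumps, and her lecturer is unchanged.

The exchanges of adjacent edges have intersecting traces. By Lemma~\ref{lem:merge}(i), we can merge all these exchanges into one exchange $Y_v$. Its trace is non-empty and lies in the interiors of the sides of $B(v)$. It contains the midpoint of the interval of every port of $v$ at $\sigma$, since a second jump along that interval was left whole.

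\smallskip\noindent\textbf{Step 2.}
Suppose that $v$ makes a request to $v'$ at $\sigma$. Take five ready switches on $B(v)$ from the current store of $v'$, that is, the store used by the batch of this request. Use them in Lemma~\ref{lem:reset} to reset the spent switches of the other network of $v$. If the request opens a batch of $v'$ after its first, also use the spare switches of that batch to reset the spent switches of the other store of $v'$. The traces of these exchanges meet that of $Y_v$. Merge them into $Y_v$ by Lemma~\ref{lem:merge}(i).

\smallskip\noindent\textbf{Step 3.}
Delete one link from the cycle of links at $\sigma$, and go through the links of the remaining path in turn. For a link between $w$ and $m$, the exchanges that have absorbed $Y_w$ and $Y_m$ are still distinct. They contain the two markers of the link, one in each, and these markers share a point. Merge the two exchanges by Lemma~\ref{lem:merge}(ii), and let the two markers trade roles. Their new lecturers are interchanged as well, so each role keeps its point and its lecturer. After the last link, a single exchange $Z'(\sigma)$ remains.

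\begin{lemma}\label{lem:upper}
The exchanges $Z'(\sigma)$ form a schedule for $P$.
\end{lemma}

\begin{proof}
We first check that the construction can be carried out. The network used in an epoch is reset at the first element of the next epoch, and is not touched again until the epoch after that. Hence every epoch starts with its network entirely ready. The trails of the epoch are edge-disjoint, so every switch is ready when Step~1 fires it. In the same way, every batch starts with its store entirely ready. By Lemma~\ref{lem:ports}(i), the batch takes at most $5c$ switches on each block. Each spare switch is used only once.

At one element $\sigma$, each agent makes at most one request and receives at most one. Step~1 uses only markers and current networks. Step~2 uses only the other networks, stores and spare switches, and uses each of them in at most one reset. So the exchanges that we merge are on disjoint sets of students, as Lemma~\ref{lem:merge} requires.

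For (S1), a switch owned by $v$ is used only at elements of the chain $K_v$. Now consider a student who takes part in $Z'(\sigma)$ as a marker. She ends Step~3 in a role that belongs to an agent $v$ with $\sigma\in K_v$. She keeps this role until the next element $\tau$ at which she takes part, so $\tau\in K_v$. As $\tau$ comes later in the linear extension, $\sigma<\tau$. Her elements therefore form a chain.

For (S2), let $\sigma\lessdot\tau$. Let the arc of this cover have ends $(w,\sigma)$ and $(m,\tau)$ and meeting point $q$. By Step~1 for $m$ at $\tau$, the exchange $Z'(\tau)$ contains a student at $q$. By Step~1 for $w$ at $\sigma$, the trace of $Y_w$ contains the first coordinate of $q$ on axis~1. Merging preserves the union of the traces, so the trace of $Z'(\sigma)$ contains this coordinate too. Hence a jump of $Z'(\sigma)$ reaches that student. \qed
\end{proof}

We can now state our main result.

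\begin{theorem}\label{thm:main}
Every poset realised by an \textsc{spa-s} instance with at most $n$ students, where $n\ge2$, is realised by a unit instance with at most two lecturers and $O(n^{4/3}\log n)$ students. Moreover, for all $n\ge6$ and $k\ge2$,
\[
\left(\frac{\lfloor n/6\rfloor^4}{4k}\right)^{1/3}\;\le\;F_k(n)\;\le\;F_2(n)\;=\;O(n^{4/3}\log n).
\]
\end{theorem}

\begin{proof}
The empty poset is trivial. Any other such poset has a schedule with at least two and at most $n$ students, by Lemma~\ref{lem:necessary}. By Lemma~\ref{lem:upper} and \eqref{eq:count}, it has a schedule with two orders and $O(n^{4/3}\log n)$ students. Lemma~\ref{lem:sufficient} turns this schedule into the required instance. The lower bound is Theorem~\ref{thm:lower} with $g=\lfloor n/6\rfloor$. \qed
\end{proof}

\section{Conclusion}
We have characterised the meta-rotation posets that occur with given numbers of students and lecturers. Additional projects and general capacities give no posets beyond those of unit instances. The number of lecturers does matter: for every fixed $k\ge2$, realising all posets of $n$-student instances with $k$ lecturers takes $\Omega(n^{4/3})$ students, and $O(n^{4/3}\log n)$ suffice.

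Two questions remain open. The first is whether the logarithmic factor can be removed. The second concerns a growing number of lecturers. Our construction uses only two, while the lower bound decreases to $\Omega(n)$ at $k=n$, where it is tight. We do not know whether $F_k(n)$ is within polylogarithmic factors of $n^{4/3}/k^{1/3}$ for all $2\le k\le n$.

\begin{thebibliography}{99}

\bibitem{AIM}
Abraham, D.J., Irving, R.W., Manlove, D.F.: Two algorithms for the Student-Project Allocation problem. J. Discrete Algorithms \textbf{5}(1), 73--90 (2007)

\bibitem{AO}
Ayegba, P., Olaosebikan, S.: The meta-rotation poset for Student-Project Allocation. arXiv:2505.13428 (2025)

\bibitem{AOM}
Ayegba, P., Olaosebikan, S., Manlove, D.: Structural aspects of the Student Project Allocation problem. arXiv:2501.18343 (2025)

\bibitem{Benes}
Bene\v{s}, V.E.: Optimal rearrangeable multistage connecting networks. Bell System Tech. J. \textbf{43}(4), 1641--1656 (1964)

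\bibitem{BGR}
Bhatnagar, N., Greenberg, S., Randall, D.: Sampling stable marriages: why spouse-swapping won't work. In: Proc. SODA (2008)

\bibitem{Blair}
Blair, C.: Every finite distributive lattice is a set of stable matchings. J. Combin. Theory Ser. A \textbf{37}, 353--356 (1984)

\bibitem{CR}
Cheng, C.T., Rosenbaum, W.: Stable matchings with restricted preferences: structure and complexity. ACM Trans. Econ. Comput. \textbf{10}(3) (2022). arXiv:2008.08480

\bibitem{EF}
En, C., Faenza, Y.: All finite lattices are stable matching lattices. arXiv:2504.17916 (2025)

\bibitem{GS}
Gale, D., Shapley, L.S.: College admissions and the stability of marriage. Amer. Math. Monthly \textbf{69}(1), 9--15 (1962)

\bibitem{GI}
Gusfield, D., Irving, R.W.: The Stable Marriage Problem: Structure and Algorithms. MIT Press (1989)

\bibitem{GILS}
Gusfield, D., Irving, R., Leather, P., Saks, M.: Every finite distributive lattice is a set of stable matchings for a small stable marriage instance. J. Combin. Theory Ser. A \textbf{44}, 304--309 (1987)

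\bibitem{IL}
Irving, R.W., Leather, P.: The complexity of counting stable marriages. SIAM J. Comput. \textbf{15}(3), 655--667 (1986)

\bibitem{KOW}
Karlin, A.R., Oveis Gharan, S., Weber, R.: A simply exponential upper bound on the maximum number of stable matchings. In: Proc. STOC (2018). arXiv:1711.01032

\bibitem{KWY}
Kawarabayashi, K., Wada, H., Yoneda, M.: A sub-$3^n$ upper bound on the number of stable matchings. arXiv:2611.06604 (2026)

\bibitem{Leighton}
Leighton, F.T.: Introduction to Parallel Algorithms and Architectures: Arrays, Trees, Hypercubes. Morgan Kaufmann (1992)

\bibitem{PP}
Palmer, C., P\'alv\"olgyi, D.: At most $3.55^n$ stable matchings. arXiv:2011.00915 (2020)

\end{thebibliography}
\end{document}
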